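# Good-Turing Has the Optimal Error Exponent among Consistent Missing Mass Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—How often is an estimate of the missing mass wrong by more than $\epsilon$, and can any estimator make this rarer than Good-Turing does? For $n$ independent draws from an arbitrary discrete distribution, we prove the following.**

1) **For every fixed $\epsilon\in(0,1)$, the worst-case probability that Good-Turing errs by more than $\epsilon$ is $e^{-nI(\epsilon)+o(n)}$. We determine $I$, and show that uniform distributions attain the exponent.**
2) **No uniformly consistent estimator has a larger worst-case exponent at even one $\epsilon$. Consequently, up to subexponential prefactors, Good-Turing has the best sub-Gaussian constant of all estimators. This constant exceeds $0.625$, whereas the minimax mean squared error constant is $0.608\ldots$.**
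3) **For overestimation, optimality holds at every distribution and for finite $n$. Take any symmetric estimator that, under every distribution, underestimates by more than $\eta$ with probability at most $e^{-C\ln^2 n}$. It exceeds each error threshold at least as often as Good-Turing, up to a shift of $\eta+O(\ln n/\sqrt n)$ and a factor $1-1/n$.**

## I. Introduction

The missing mass of a sample is the total probability of the symbols that it does not contain. The Good-Turing rule [2] estimates it by the fraction of draws whose symbol occurs only once, and ignores the rest of the sample. A large error comes from an unusual sample, so one might hope to detect it from the ignored counts and correct it. We show that overestimates cannot be detected in this way, and that overestimates determine the worst-case exponent at every error size.

### A. Problem Set Up

We use the notation of [1]. Let $\Delta$ be the class of all distributions on $\mathbb N$, and $\mathcal U$ the subclass of uniform distributions on finite sets. For $n$ independent draws from $p\in\Delta$, let $N_x$ be the count of symbol $x$, and let $\Phi_j$ be the number of symbols with count $j$. The *profile* is $\Phi=(\Phi_1,\Phi_2,\ldots)$. The missing mass and the Good-Turing (GT) estimator are

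$$M_0=\sum_x p_x\,\mathbb I\{N_x=0\},\qquad M^{\mathtt{GT}}=\frac{\Phi_1}{n}.$$

An estimator $M$ maps the sample to $[0,1]$ and may be randomized. It is *symmetric* if its law given the sample depends only on $\Phi$. Its worst-case error probability over a class $\mathcal P$ is

$$T_n(M,\mathcal P,\epsilon)=\sup_{p\in\mathcal P}\Pr{}_p\big(|M-M_0|>\epsilon\big).$$

A sequence $(M_n)$ is *uniformly consistent* if $T_n(M_n,\Delta,\epsilon)\to0$ for every $\epsilon>0$. Equivalently, its worst-case mean squared error (MSE) tends to zero.

## II. Known Results and Our Contributions

Rajaraman, Thangaraj and Suresh [3] posed the minimax MSE problem. Acharya, Bao, Kang and Sun [1] showed that the worst-case MSE of GT is $(\alpha+o(1))/n$ and is attained on $\mathcal U$. Here and throughout,

$$c=e^{-2c}=0.426302\ldots,\qquad \alpha=c+c^2=0.608036\ldots.$$

They also found a better estimator for $\mathcal U$, and expected GT to be suboptimal over $\Delta$. Yi and You [4] recently proved that $\alpha$ is in fact the minimax constant. Earlier, Zhang [5] had established the asymptotic efficiency of the singleton count in Poisson mixtures. These results concern errors of order $n^{-1/2}$.

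Deviation bounds for GT go back to McAllester and Schapire [6]. Concentration of $M_0$ and of the counts $\Phi_j$ was developed in [7]–[9]. Polyanskiy and Wu [10] characterize minimax risks for general functionals by convex duality, up to constant factors. To our knowledge, this literature gives neither the exact exponent of GT nor the best exponent of a consistent estimator.

### A. Why care about the whole tail?

A high-confidence guarantee depends on the tail of the error, which the MSE does not determine. It was suggested in [1] that the exact MSE constant might reveal the constants in the exponents of deviation inequalities. For the estimation error, we find that this is true on one side. The underestimates of GT are sub-Gaussian with constant $\alpha$, but no estimator achieves $\alpha$ on both sides.

### B. Results

For a distribution $\pi$ on $\{0,1,2,\ldots\}$ with mean $\mu\in(0,\infty)$, put

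$$d(\pi)=\frac{\pi_1}{\mu}-\pi_0,\qquad J(\pi)=\frac{D(\pi\,\|\,\mathrm{Poi}(\mu))}{\mu},$$

where $D$ is relative entropy. Think of $n/\mu$ equally likely symbols, a fraction $\pi_j$ of which appear $j$ times. Then $d(\pi)$ is the error of GT, and $J(\pi)$ is the usual large deviation cost of this occupancy pattern [12]. Define

$$I(\epsilon)=\min\{J(\pi):d(\pi)=\epsilon\},\qquad 0<\epsilon<1. \tag{1}$$

We will see that the minimum is attained, that $I$ is positive and convex, and that $I(\epsilon)\sim\epsilon^2/(2\alpha)$ as $\epsilon\to0$. Lemma 2 reduces (1) to an optimization over three real variables.

**Theorem 1.** *For all $n$, $p\in\Delta$ and $\epsilon\in(0,1)$,*

$$\Pr{}_p(M^{\mathtt{GT}}-M_0>\epsilon)\le e\sqrt n\,e^{-nI(\epsilon)},$$

$$\Pr{}_p(M_0-M^{\mathtt{GT}}>\epsilon)\le e\sqrt n\,e^{-n\max\{I(\epsilon),\ \epsilon^2/(2\alpha)\}}.$$

The matching lower bound needs less than consistency.

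**Theorem 2.** *Suppose that for every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{p\in\Delta}\Pr{}_p(M_n\ge M_0-\eta)>0. \tag{2}$$

*Then for every fixed $\epsilon\in(0,1)$,*

$$\sup_{p\in\mathcal U}\Pr{}_p(M_n-M_0>\epsilon)\ge e^{-nI(\epsilon)-o(n)}.$$

Every uniformly consistent sequence satisfies (2), including GT. Thus GT has exponent exactly $I(\epsilon)$ over both $\mathcal U$ and $\Delta$, and it is optimal among uniformly consistent estimators at all $\epsilon$ simultaneously. This identifies every distribution-free exponential deviation inequality that an estimator can satisfy.

**Corollary 1.** *Let $r:(0,1)\to(0,\infty)$. Some sequence of estimators satisfies*

$$T_n(M_n,\Delta,\epsilon)\le e^{-nr(\epsilon)+o(n)}\quad\text{for every fixed }\epsilon\in(0,1)$$

*if and only if $r\le I$, and in that case GT does. In particular, $r(\epsilon)=\epsilon^2/(2v)$ is achievable if and only if*

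$$v\ge v^*:=\sup_{0<\epsilon<1}\frac{\epsilon^2}{2I(\epsilon)},$$

*and $0.625<v^*<\infty$.*

Positivity of $r$ is needed. An estimator designed for a single $\epsilon$ can gain there by giving up consistency, as the constant $1/2$ does at $\epsilon=1/2$.

For overestimation, we can also dispense with both the worst case and the limit.

**Theorem 3.** *There are absolute constants $C_1,C_2$ with the following property. Let $n\ge2$ and $\eta\ge0$, and let $M$ be a symmetric estimator with*

$$\sup_{p\in\Delta}\Pr{}_p(M<M_0-\eta)\le e^{-C_1\ln^2n}. \tag{3}$$

*Then for every $p\in\Delta$ and every real $t$,*

$$\Pr{}_p(M-M_0>t)\ \ge\ \Big(1-\frac1n\Big)\Pr{}_p\Big(M^{\mathtt{GT}}-M_0>t+\eta+\frac{C_2\ln n}{\sqrt n}\Big).$$

The competitor $M$ may be designed with $p$ and $t$ in mind, and the probabilities compared may be arbitrarily small. GT itself satisfies (3) with $\eta=O(\ln n/\sqrt n)$. We make no distribution-by-distribution claim for underestimation.

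Theorems 2 and 3 have the same explanation. The samples on which GT overestimates look like ordinary samples from another distribution, one with some of its mass spread over very rare symbols. On that distribution, the GT answer is correct.

The change of measure in Theorem 2 follows Bahadur's method for consistent estimators [11]. Theorem 3 is a competitive guarantee in the spirit of [13]. Its proof compares independent variables with their average law through the arithmetic–geometric mean inequality, as in [14]; see [15] for finer comparisons of this kind.

## III. Preliminaries and the Exponent

For real $s$ and positive $z,\lambda$, define

$$\psi(s,z,\lambda)=e^{-s\lambda}+e^sz\lambda+\sum_{j\ge2}\frac{(z\lambda)^j}{j!},\qquad g(s,z,\lambda)=\frac{\ln\psi(s,z,\lambda)}{\lambda}-1-\ln z,$$

$$\Lambda(s)=\inf_{z>0}\sup_{\lambda>0}g(s,z,\lambda),\qquad \Lambda^*(\epsilon)=\sup_{s\ge0}\,\{s\epsilon-\Lambda(s)\}.$$

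The function $\Lambda^*$ is convex and nondecreasing on $[0,1]$.

**Lemma 1.** *For all $n$, $p$ and real $s$,*

$$\mathbb E_p\,e^{sn(M^{\mathtt{GT}}-M_0)}\le e\sqrt n\,e^{n\Lambda(s)}.$$

*Proof.* Put $\lambda_x=np_x$. The expectation is $n!/n^n$ times the coefficient of $z^n$ in $\prod_x\psi(s,z,\lambda_x)$. All coefficients are nonnegative, so for every $z>0$ it is at most

$$\frac{n!}{n^nz^n}\prod_x\psi(s,z,\lambda_x)=\frac{n!\,e^n}{n^n}\exp\Big(\sum_x\lambda_x\,g(s,z,\lambda_x)\Big).$$

Now use $\sum_x\lambda_x=n$ and $n!\le e\sqrt n\,(n/e)^n$. □

**Lemma 2.**

*(a) If $0\le\epsilon\le d(\pi)$, then $\Lambda^*(\epsilon)\le J(\pi)$.*

*(b) As $\epsilon\to0$, $\Lambda^*(\epsilon)\ge\epsilon^2/(2\alpha)-O(\epsilon^3)$. Hence $\Lambda^*(\epsilon)\ge c_0\epsilon^2$ on $[0,1]$ for an absolute $c_0>0$.*

*(c) For each $\epsilon\in(0,1)$ there are $s,z,\lambda>0$ such that, with $x=z\lambda$ and $\psi=\psi(s,z,\lambda)$, the distribution*

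$$\pi_0=\frac{e^{-s\lambda}}{\psi},\qquad \pi_1=\frac{e^sx}{\psi},\qquad \pi_j=\frac{x^j}{j!\,\psi}\quad(j\ge2) \tag{4}$$

*has mean $\lambda$, $d(\pi)=\epsilon$ and $J(\pi)=\Lambda^*(\epsilon)$. Consequently $I=\Lambda^*$ on $(0,1)$.*

*Proof.* (a) Let $\mu$ be the mean of $\pi$, and let $N\sim\mathrm{Poi}(\mu)$. Then

$$\mu\,g(s,z,\mu)=\ln\mathbb E\exp\big(s\,\mathbb I\{N=1\}-s\mu\,\mathbb I\{N=0\}+(N-\mu)\ln z\big).$$

The variational inequality for relative entropy gives $g(s,z,\mu)\ge s\,d(\pi)-J(\pi)$ for every $z$. This proves (a). Equality holds if $\pi$ has the form (4) with $\lambda=\mu$.

(b) For small $s>0$ take $z=1-cs$. Use $e^{-s\lambda}\le1-s\lambda+s^2\lambda^2/2$ and $\ln(1+u)\le u$. With $x=z\lambda$ we obtain, uniformly in $\lambda$,

$$g\le\frac{s^2}{2}\big(c^2+e^{-x}(1-2c+x)\big)+O(s^3)\le\frac{\alpha s^2}{2}+O(s^3).$$

The maximum is at $x=2c$, as in the variance calculation of [4]. Take $s=\epsilon/\alpha$. The bound on all of $[0,1]$ then follows by monotonicity.

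(c) Write $z=e^\theta$, $G(s,\theta)=\sup_\lambda g$ and $\varphi(u)=e^u-1-u$. For $s\ge0$, the function $g$ extends continuously to $\lambda\in[0,\infty]$. Its values at $0$ and $\infty$ are $\varphi(s+\theta)$ and $\varphi(\theta)$, and it is smooth at $\lambda=0$.

Fix $\beta\in(\epsilon,1)$ and put $u=s+\theta$. Since $\varphi(\theta)\ge s-u-1$,

$$G\ge\beta s+\big[(1-\beta)\varphi(u)-\beta u-\beta\big].$$

The bracket is bounded below. Together with $G\ge\varphi(\theta)$, this shows that $s\epsilon-G(s,\theta)$ attains its maximum over $s\ge0$, $\theta\in\mathbb R$. The maximum is $\Lambda^*(\epsilon)>0$, so the maximizing $s$ is positive.

We claim that at this $(s,\theta)$ the maximizing $\lambda$ is finite and unique. For large $\lambda$ we have $\psi>e^{z\lambda}$. Hence $b:=G+1+\theta>z$, and $\lambda=\infty$ is not a maximizer. The nonnegative function $f(\lambda)=e^{b\lambda}-\psi$ satisfies $f=f'=0$ at each maximizer in $[0,\infty)$. Two maximizers would give two zeros of $f''$, by Rolle's theorem. This is impossible, because

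$$e^{-b\lambda}f''(\lambda)=b^2-s^2e^{-(b+s)\lambda}-z^2e^{-(b-z)\lambda}$$

is strictly increasing.

By the envelope theorem, $G$ is therefore differentiable at $(s,\theta)$, and at the maximizing $\lambda$ we have $\partial_sg=\epsilon$ and $\partial_\theta g=0$. These two derivatives coincide at $\lambda=0$, so $\lambda>0$. The two equations say that (4) has mean $\lambda$ and $d(\pi)=\epsilon$. The equality case in (a) gives $J(\pi)=s\epsilon-G=\Lambda^*(\epsilon)$. □

## IV. Tails of Good-Turing

This section proves Theorem 1. Its first inequality follows from Lemmas 1 and 2 and Markov's inequality. It remains to show that an underestimate is at least as costly as an overestimate of the same size. We do this by bounding $\Lambda$ on the negative axis and bounding $I$ from above.

**Lemma 3.** *For $0<s\le1/(1-c)$,*

$$\Lambda(-s)\le cs-\ln(1+cs)+\frac{cs^2}{2}\le\frac{\alpha s^2}{2}.$$

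*Moreover, $\Lambda(-2)\le0.97$.*

*Proof.* Let $z\ge s$ and $\sigma=s/z$. Suppose that $b\ge 0$ satisfies

$$\int_0^\sigma e^{ux}\,du\le 1-e^{-s}+be^x\qquad\text{for all }x>0. \tag{5}$$

With $x=z\lambda$, this gives $\psi(-s,z,\lambda)\le e^x(1+bx)$. Hence

$$\Lambda(-s)\le z-1-\ln z+zb. \tag{6}$$

To establish (5), we use the following consequence of convexity, valid for $0\le u\le1$ and any real $\kappa$:

$$e^{ux}\le(1-u)e^{\kappa u}+ue^{-\kappa(1-u)}e^x. \tag{7}$$

For $s=z=2$, integrate (7) over $[0,1]$ with $\kappa=1.4$. The constant term is $(e^\kappa-1-\kappa)/\kappa^2<0.85<1-e^{-2}$. The coefficient of $e^x$ is $(\kappa-1+e^{-\kappa})/\kappa^2<0.33$. Thus $\Lambda(-2)\le1-\ln2+0.66<0.97$.

For the first claim take $z=1+cs$, so that $\sigma\le1$ and $s=\sigma/(1-c\sigma)$. In (7), let $\kappa=2c+u/4+u^2/5$. We show that on $0<u<1$,

$$(1-u)e^{\kappa u}\le\frac{d}{du}\Big(1-e^{-u/(1-cu)}\Big),\qquad ue^{-\kappa(1-u)}\le\frac{d}{du}\,\frac{cu^2}{2(1-cu)}. \tag{8}$$

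After taking logarithms, the first inequality reads

$$2cu+\frac{u^2}{4}+\frac{u^3}{5}\le\sum_{j\ge1}\Big(\frac{1+2c^j}{j}-c^{j-1}\Big)u^j.$$

The first three coefficients on the right are $2c$, $0.255\ldots$ and $0.203\ldots$. The others are nonnegative, since $c^{j-1}\le2^{1-j}\le1/j$.

Using $\ln c=-2c$, the second inequality reads

$$\Big(2c-\frac14\Big)u+\frac{u^2}{20}+\frac{u^3}{5}\le\sum_{j\ge1}\frac{2-2^{-j}}{j}(cu)^j.$$

The right side minus the left is at least $0.036u+0.109u^2-0.152u^3+0.015u^4$. This is nonnegative, because $u+u^4\ge2u^3$ and $u\ge u^2\ge u^3$.

Integrating (8) gives (5) with $b=c\sigma s/2$, and (6) gives the first bound. The second follows from $t-\ln(1+t)\le t^2/2$. □

**Lemma 4.** *For $0<\epsilon\le0.24$, we have $I(\epsilon)\le\epsilon^2/(2\alpha)$.*

*Proof.* Let $\mu=2c$ and $N\sim P=\mathrm{Poi}(\mu)$, so that $P_0=c$. Put

$$\chi(j)=\mathbb I\{j=1\}-\mu\,\mathbb I\{j=0\}-c(j-\mu).$$

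Then $\mathbb E\chi=\mathbb E[N\chi]=0$ and $\mathbb E\chi^2=\mu\alpha$. Write $\chi_\pm$ for the positive and negative parts. Summing the Poisson series gives

$$\mathbb E\chi^3=0.1628\ldots,\qquad \mathbb E\chi_+^4=0.2803\ldots,\qquad \mathbb E\chi_-^4=0.1171\ldots.$$

For $0\le s\le0.4$, let $f=(1+s\chi)_+$, $Z=\mathbb Ef\ge1$ and $\pi_j=P_jf(j)/Z$. The truncation affects only $j\ge7$. The mean of $\pi$ is $\mu(1+\rho)/Z$, where, by $(y-1)_+\le y^2/4$,

$$0\le\rho=\sum_{j\ge7}P_{j-1}\big(s|\chi(j)|-1\big)_+\le\frac{s^2}{4}\sum_{j\ge7}P_{j-1}\chi(j)^2\le0.0005s^2.$$

Since $c(f(1)-f(0))=\alpha s$ and $cf(1)\le1$,

$$d(\pi)=\frac{cf(1)}{1+\rho}-\frac{cf(0)}{Z}\ge\alpha s-0.0005s^2. \tag{9}$$

Let $h(y)=y\ln y-y+1$. Then $\mathbb Eh(f)=Z\,D(\pi\|P)+h(Z)$. Among Poisson laws, the one with the mean of $\pi$ minimizes $D(\pi\|\cdot)$. It follows that $J(\pi)\le\mathbb Eh(f)/\mu$.

For every real $y$,

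$$h\big((1+y)_+\big)\le\frac{y^2}{2}-\frac{y^3}{6}+\frac{y_+^4}{12}+\frac{y_-^4}{3}.$$

For $y\ge0$ this is Taylor's theorem. For $-1\le y\le0$ it follows from $h(1+y)=\sum_{k\ge2}|y|^k/(k(k-1))$. For $y<-1$ the right side exceeds $h(0)=1$. Therefore

$$J(\pi)\le\frac{\alpha s^2}{2}-\frac{0.0271s^3-0.0625s^4}{\mu}\le\frac{\alpha s^2}{2}-0.002s^3\le\frac{d(\pi)^2}{2\alpha},$$

where the last step uses (9). As $s$ runs from $0$ to $0.4$, the value $d(\pi)$ moves continuously from $0$ to above $0.24$. □

*Proof of Theorem 1.* By Lemma 1, the probability of an underestimate by more than $\epsilon$ is at most $e\sqrt n\,e^{-nI_-(\epsilon)}$, where

$$I_-(\epsilon)=\sup_{s\ge0}\{s\epsilon-\Lambda(-s)\}.$$

Since $1/\alpha<1/(1-c)$, Lemma 3 with $s=\epsilon/\alpha$ gives $I_-(\epsilon)\ge\epsilon^2/(2\alpha)$. By Lemma 4, $I_-\ge I$ on $(0,0.24]$.

On $[0.24,1]$, convexity reduces the comparison to finitely many evaluations. Take $\pi$ proportional to $(a,b,x^2/2!,x^3/3!,\ldots)$. Its normalizer is $Z=a+b+e^x-1-x$, its mean is $\mu=(b+xe^x-x)/Z$, and

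$$d(\pi)=\frac{b}{\mu Z}-\frac aZ,\qquad J(\pi)=1+\ln\frac x\mu+\frac{a\ln a+b\ln(b/x)-Z\ln Z}{\mu Z}.$$

To five decimal places:

| $(a,b,x)$ | $d(\pi)$ | $J(\pi)$ |
|---|---|---|
| $(0.62,\,1.18,\,0.68)$ | 0.34442 | 0.09457 |
| $(0.48,\,1.36,\,0.60)$ | 0.50107 | 0.20107 |
| $(0.30,\,1.70,\,0.50)$ | 0.70015 | 0.40388 |

The point mass at $1$ has $d=J=1$. Lemmas 2(a) and 4 now give the middle column below. Lemma 3 with $s=0.45,\,0.7,\,1,\,2$ gives the last column.

| Interval | Upper bounds on $\Lambda^*$ at the endpoints | Lower bound on $I_-(\epsilon)$ |
|---|---|---|
| $[0.24,\,0.344]$ | 0.0474, 0.0946 | $0.45\epsilon-0.06$ |
| $[0.344,\,0.5]$ | 0.0946, 0.202 | $0.7\epsilon-0.142$ |
| $[0.5,\,0.7]$ | 0.202, 0.404 | $\epsilon-0.285$ |
| $[0.7,\,1]$ | 0.404, 1 | $2\epsilon-0.97$ |

In each row, the line lies above $\Lambda^*$ at both endpoints. Since $\Lambda^*$ is convex, it does so on the whole interval. Thus $I_-\ge I$ on $(0,1)$. □

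## V. Lower Bound on the Error Probability

We first reduce Theorem 2 to symmetric estimators.

**Lemma 5.** *For every estimator $M$ there is a symmetric $\bar M$ such that, for all finitely supported $p$ and open $O\subseteq\mathbb R$,*

$$\Pr{}_p(\bar M-M_0\in O)\le\sup_{p'}\Pr{}_{p'}(M-M_0\in O),$$

*where $p'$ ranges over the relabelings of $p$.*

*Proof.* For $L\ge n$, shuffle the sample, relabel its symbols by a uniformly random injection into $\{1,\ldots,L\}$, and apply $M$. The result is symmetric, and it satisfies the inequality when $p$ has at most $L$ atoms. A symmetric estimator is a finite list of probability measures on $[0,1]$, one for each profile. Take a weak limit point as $L\to\infty$ and apply the portmanteau theorem. □

*Proof of Theorem 2.* We use (2) only for finitely supported distributions, so we may assume that $M_n$ is symmetric. Fix $\eta>0$ with $\epsilon+3\eta<1$, and let

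$$B=\{M_n\ge\Phi_1/n-2\eta\}.$$

By (2) and Theorem 1, there is $\beta>0$ such that, for all large $n$,

$$\Pr{}_p(B)\ge\beta\quad\text{for every finitely supported }p. \tag{10}$$

Take $\pi,s,x,\lambda,\psi$ from Lemma 2(c) for the deviation $\epsilon+3\eta$. Draw $K\sim\mathrm{Poi}(n/\lambda)$ symbols and give them independent counts. Under the law $Q$ the counts have distribution $\pi$, and under $Q_0$ they have distribution $\mathrm{Poi}(\lambda)$. Let $N$ be the total count and $\Phi_0$ the number of zero counts. On $\{N=n\}$, apply $M_n$ to the profile.

Under $Q_0$, given $K$ and $N=n$, we have $n$ uniform draws from $K$ symbols, with missing mass $\Phi_0/K$. Hence

$$\sup_{p\in\mathcal U}\Pr{}_p(M_n-M_0>\epsilon)\ge Q_0\big(N=n,\ M_n-\Phi_0/K>\epsilon\big). \tag{11}$$

*The profile under $Q$ also arises from independent draws.* Under $Q$, the $\Phi_j$ are independent Poisson variables with means $n\pi_j/\lambda$. Consider a second population in two parts:

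- a $\mathrm{Poi}(ne^x/(\lambda\psi))$ number of symbols, each with a $\mathrm{Poi}(x)$ count;
- $L$ further symbols, each with a $\mathrm{Poi}(\tau/L)$ count, where $\tau=n(e^s-1)x/(\lambda\psi)$.

Note that $\tau>0$ because $s>0$. As $L\to\infty$, the second part contributes just a $\mathrm{Poi}(\tau)$ number of singletons. By (4), the law of $(\Phi_j)_{j\ge1}$ then converges to its law under $Q$. Given this population and total count $n$, the counts are multinomial. So (10) implies

$$Q(B\mid N=n)\ge\beta.$$

*Change of measure.* Under $Q$, $N$ is a sum of $n$ i.i.d. compound Poisson variables with mean one, finite variance and span one. The local central limit theorem gives $Q(N=n)=\Theta(n^{-1/2})$.

By Chebyshev's inequality, $\Phi_0$, $\Phi_1$ and $K$ are all within $n^{7/8}$ of their means, except with probability $O(n^{-3/4})$. Intersect this event with $B\cap\{N=n\}$ and call the result $E$. Then $Q(E)=\Omega(n^{-1/2})$. On $E$, for large $n$,

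$$M_n-\Phi_0/K\ge d(\pi)-2\eta-o(1)>\epsilon.$$

By (4), $\ln(dQ/dQ_0)$ is a fixed linear combination of $\Phi_0,\Phi_1,N,K$, and its $Q$-mean is $nJ(\pi)$. It therefore equals $nJ(\pi)+o(n)$ on $E$, so

$$Q_0(E)\ge e^{-nI(\epsilon+3\eta)-o(n)}.$$

Insert this in (11) and let $\eta\to0$. The function $I$ is continuous on $(0,1)$, being finite and convex. □

*Proof of Corollary 1.* If $r\le I$, use Theorem 1. Conversely, a sequence achieving a positive $r$ is uniformly consistent, so Theorem 2 gives $r\le I$. Lemma 2(b) gives $v^*<\infty$. Finally, $I(0.344)\le0.0946$ gives $v^*\ge0.344^2/0.1892>0.625$. □

## VI. Optimality at Every Distribution

To prove Theorem 3 we condition on the set of observed symbols, which fixes $M_0$. We then show that a profile event that is very rare under all distributions stays rare when we also force extra singletons.

In this section all implied constants are absolute, and $n$ exceeds a suitable absolute constant. Smaller $n$ are covered by enlarging $C_2$ until the shift in Theorem 3 exceeds $2$.

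Let $\mathrm{Poi}_+(y)$ be the Poisson law conditioned to be positive, with $\mathrm{Poi}_+(0)$ the point mass at $1$. Its mean is $1+b(y)$, where $b(y)=y/(1-e^{-y})-1$ increases from $0$ to $\infty$. Its variance is $yb'(y)$. This is $\Theta(b(y))$, since the ratio tends to one at both ends.

In the next two lemmas, $Y_1,\ldots,Y_m$ are independent, $Y_i\sim\mathrm{Poi}_+(y_i)$, $m\le n$, and $\Sigma=\sum_iY_i$.

**Lemma 6.** *If $|\mathbb E\Sigma-n|\le(n-m)/\sqrt n$, then $\Pr(\Sigma=n)=\Omega(n^{-2})$.*

*Proof.* If $m=n$, the hypothesis forces $\Sigma=n$. So let $m<n$.

First suppose $\mathbb E\Sigma=n$. Then $\operatorname{Var}\Sigma=O(n)$. As $\Sigma$ is an integer, Cantelli's inequality shows that $\{\Sigma\ge n\}$ and $\{\Sigma\le n\}$ both have probability $\Omega(1/n)$. By Chebyshev's inequality, half of each lies within distance $O(n)$ of $n$. Each side therefore contains an atom of mass $\Omega(n^{-2})$. The law of $\Sigma$ is a convolution of log-concave sequences, hence unimodal, and the claim follows.

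In general, multiply all $y_i$ by $e^\theta$ and put $\beta(\theta)=\mathbb E_\theta\Sigma-m$. Then $\beta'=\operatorname{Var}_\theta\Sigma=\Theta(\beta)$. Hence $\beta(\theta^*)=n-m$ for some $\theta^*=O(n^{-1/2})$. Since $\beta$ is monotone,

$$\ln\frac{\Pr_{\theta^*}(\Sigma=n)}{\Pr_0(\Sigma=n)}=\int_0^{\theta^*}\big(n-m-\beta(\theta)\big)\,d\theta\le|\theta^*|\,\frac{n-m}{\sqrt n}=O(1).$$

Apply the first case at $\theta^*$. □

**Lemma 7.** *Let $a$ map profiles of $n$ draws to $[0,1]$, and let $\delta=\sup_p\mathbb E_p\,a(\Phi)$. If $\Phi(Y)$ is the profile of the counts $Y_1,\ldots,Y_m$, then*

$$\mathbb E\big[a(\Phi(Y))\,\mathbb I\{\Sigma=n\}\big]\le e^{O(\ln^2n)}\delta+n^{-7}.$$

*Proof.* By continuity we may assume that all $y_i>0$. Put $\ell=\ln(2n)$. Call $i$ *light* if $y_i\le\ell$, and *heavy* otherwise. For light $i$,

$$\mathbb Ee^{Y_i}=\frac{e^{ey_i}-1}{e^{y_i}-1}\le e^{1+(e-1)\ell}.$$

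So all light counts are at most $10\ell$, except with probability at most $n^{-7}$.

Build a comparison population as follows. Each heavy $i$ contributes one symbol. Each light $i$ contributes a $\mathrm{Poi}(1/(1-e^{-y_i}))$ number of symbols. Every symbol contributed by $i$ receives an independent $\mathrm{Poi}(y_i)$ count. Given the population and total count $n$, the counts are multinomial. The expectation in the lemma, computed for this population, is therefore at most $\delta$.

We compare the two models outcome by outcome. The probability of any vector of heavy counts in the original model is at most $(1-e^{-\ell})^{-n}\le2$ times its comparison probability.

Suppose there are $k\ge1$ light indices, and put $f_j=\sum_{i\text{ light}}\Pr(Y_i=j)$. Fix a possible light profile $(k_j)_{j\ge1}$, so that $\sum_jk_j=\sum_jf_j=k$. Let $q(j)=k_j/f_j$. The arithmetic–geometric mean inequality gives

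$$\mathbb E\prod_{i\text{ light}}q(Y_i)\le\Big(\frac1k\sum_jf_j\,q(j)\Big)^k=1.$$

Thus this profile has probability at most $\prod_j(f_j/k_j)^{k_j}$ in the original model, where products run over $k_j>0$.

In the comparison model, the entries of the light profile are independent $\mathrm{Poi}(f_j)$ variables. The same profile has probability

$$e^{-k}\prod_j\frac{f_j^{k_j}}{k_j!}\ \ge\ \prod_j\frac{(f_j/k_j)^{k_j}}{e\sqrt{k_j}}.$$

When all light counts are at most $10\ell$, the ratio of the two probabilities is at most $(e\sqrt n)^{10\ell}=e^{O(\ln^2n)}$. The heavy and light parts are independent in both models, which completes the proof. □

*Proof of Theorem 3.* By Theorem 1 and Lemma 2(b), there is $\gamma=O(\sqrt{1+C_1}\,\ln n/\sqrt n)$ such that

$$\sup_p\Pr{}_p(M^{\mathtt{GT}}>M_0+\gamma)\le e^{-C_1\ln^2n}.$$

Let

$$A=\{M<M^{\mathtt{GT}}-\eta-\gamma\}.$$

By (3), $\sup_p\Pr_p(A)\le2e^{-C_1\ln^2n}$. By symmetry, the probability of $A$ given the sample is a function $a(\Phi)$.

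Fix $p$ and a possible set $S$ of observed symbols, and put $m=|S|$. Let $P$ be the law conditioned on the observed set being $S$. Let $H$ consist of the $\lceil\sqrt n\,\rceil$ most probable symbols of $S$, or all of $S$ if there are fewer. Let $F$ be the number of singletons in $S\setminus H$, so that

$$F\le\Phi_1\le F+\lceil\sqrt n\,\rceil.$$

For $w\ge1$, let $P_w$ be the probability law with density proportional to $w^F$ with respect to $P$.

*Step 1: $P_w(A)\le n^{-2}$ for every $w\ge1$.* We have

$$w^F=\sum_{V\subseteq S\setminus H}(w-1)^{|V|}\,\mathbb I\{N_x=1\text{ for all }x\in V\}.$$

So $P_w$ is a mixture of the laws $P(\,\cdot\mid N_x=1\text{ for all }x\in V)$.

Under each such law, the counts are distributed as independent variables conditioned to sum to $n$. These variables are $\mathrm{Poi}_+(0)$ on $V$ and $\mathrm{Poi}_+(zp_x)$ on $S\setminus V$, for any $z>0$. Choose $z$ so that their sum has mean $n$, taking $z=0$ if $m=n$. Lemmas 6 and 7 bound the conditional probability of $A$ by

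$$O(n^2)\big(e^{O(\ln^2n)-C_1\ln^2n}+n^{-7}\big).$$

This is at most $n^{-2}$ once $C_1$ is a sufficiently large absolute constant.

*Step 2: under each $P_w$, with probability at least $1-n^{-2}$, the variable $F$ lies in a fixed interval of length $W=4\sqrt{n\ln n}$.* This is immediate if $m=n$ or $H=S$, so assume neither.

Represent the counts under $P_w$ as independent variables $Y_x$ conditioned on their sum $\Sigma$ being $n$. On $H$ they are $\mathrm{Poi}_+(zp_x)$. Off $H$, the atom at $1$ is multiplied by $w$ and the law is renormalized. The latter law can be generated by a coin toss, which selects either $\mathrm{Poi}_+(0)$ or $\mathrm{Poi}_+(zp_x)$. Choose $z$ so that $\mathbb E\Sigma=n$.

Then $\sum_{x\in H}b(zp_x)\le n-m$. By the choice of $H$,

$$b(zp_x)\le\rho:=\frac{n-m}{\sqrt n}\qquad\text{for }x\in S\setminus H.$$

Let $U$ be the mean of $\Sigma$ given the coins. It has mean $n$, and it is a constant plus at most $n$ independent terms, each of range at most $\rho$. By Cantelli's inequality, $\{U\le n+\rho\}$ and $\{U\ge n-\rho\}$ each have probability at least $1/(n+1)$.

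Take two independent sets of coins, and change the first into the second one coin at a time. With probability at least $(n+1)^{-2}$, $U$ starts at or below $n+\rho$ and ends at or above $n-\rho$. Its steps have size at most $\rho$, so it then visits $[n-\rho,n+\rho]$. Each of the at most $n+1$ stages has the original law. Consequently

$$\Pr(|U-n|\le\rho)\ge(n+1)^{-3}.$$

Lemma 6, applied given the coins, now yields $\Pr(\Sigma=n)=\Omega(n^{-5})$. Before conditioning on $\Sigma$, Hoeffding's inequality gives $\Pr(|F-\mathbb EF|>W/2)\le2n^{-8}$. Dividing by $\Pr(\Sigma=n)$ proves Step 2.

*Step 3: for every real $u$,*

$$P(F>u-W,\ A^c)\ge(1-1/n)\,P(F>u). \tag{12}$$

This is trivial if $P(F>u)=0$. If $P(F>u)\ge1/2$, it follows from Step 1 with $w=1$.

Otherwise, $P_w(F>u)$ is continuous in $w$ and tends to one as $w\to\infty$. Choose $w>1$ with $P_w(F>u)=1/2$. The interval of Step 2 then contains a point above $u$, so it lies in $(u-W,\infty)$. Steps 1 and 2 give

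$$P_w(u-W<F\le u,\ A^c)\ge\frac12-\frac2{n^2}=\Big(1-\frac4{n^2}\Big)P_w(F>u).$$

To return from $P_w$ to $P$, we multiply by a constant times $w^{-F}$. The factor $w^{-F}$ is at least $w^{-u}$ on the event on the left, and at most $w^{-u}$ on the event on the right. The inequality therefore also holds under $P$, which proves (12).

*Conclusion.* Under $P$ the missing mass is a constant. Put

$$\Gamma=\eta+\gamma+\frac{W+\lceil\sqrt n\,\rceil}{n},\qquad u=n(M_0+t+\Gamma)-\lceil\sqrt n\,\rceil.$$

If $M^{\mathtt{GT}}-M_0>t+\Gamma$, then $F>u$. If $F>u-W$ and $A$ fails, then

$$M\ge F/n-\eta-\gamma>M_0+t.$$

Hence (12) gives

$$P(M-M_0>t)\ge(1-1/n)\,P(M^{\mathtt{GT}}-M_0>t+\Gamma).$$

Average over $S$, and note that $\Gamma=\eta+O(\ln n/\sqrt n)$. □
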